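# A Short Proof of the Bayesian Regret Bounds for Combinatorial Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandberg, Åkerblom and Haghir Chehreghani (2025) bound the Bayesian regret of GP-UCB, GP-BayesUCB and GP-TS in combinatorial semi-bandits with infinitely many volatile arms. We give one short, self-contained proof for all three algorithms. Each cell of the discretization is represented by the point where the upper confidence bound is smallest, so the posterior mean and standard deviation incur no discretization error. We recover the published bounds with the same confidence parameters and equal or better constants, without the Lipschitz assumptions on the prior mean and kernel and without three of the four conditions on the grid. One correction is needed. The two UCB bounds, as printed, can fail when the grid has fewer points than a super arm has elements. We give a counterexample, and our bound covers this case with an explicit additive term.

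## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly plays a set of at most $K$ base arms and sees a noisy reward for each. The arms are *volatile* if the available ones change between rounds, as they do when each arm carries a context. Continuous contexts make the arm set infinite, and a Gaussian process (GP) prior lets the agent generalize between arms.

Srinivas et al. (2012) analyzed GP-UCB through discretization and the information gain. Russo and Van Roy (2014) bounded the Bayesian regret of UCB methods and Thompson sampling (TS) for finitely many volatile arms. Takeno et al. (2023; 2024) treated a fixed continuous domain, and Nika et al. (2022) proved high-probability combinatorial bounds. Sandberg et al. (2025) gave Bayesian bounds in a setting that is at once infinite, volatile and combinatorial. Their main theorem, titled "Infinite regret bounds", is our subject.

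Their proof rounds the optimal super arm to a fixed grid. The rounded super arm may be unavailable, so they estimate how much rounding changes the posterior mean and standard deviation. Estimates of this kind also appear in Lederer et al. (2019). The analyses of GP-TS by Takeno et al. (2024) and Takeno and Iwazaki (2026) use a Lipschitz bound on the posterior standard deviation, of which Takeno (2026, Lemma 4.4) gives a short proof. That bound replaces one of the two estimates. It does not address a further difficulty, overlooked in the original proof: several base arms may round to the same grid point.

Our proof needs neither estimate and allows such collisions. Table 1 compares the two arguments.

**Table 1: Ingredients of the two proofs.**

| | Sandberg et al. (2025) | This paper |
|---|---|---|
| Prior mean and kernel | Lipschitz | Continuous |
| Rounding error of the posterior mean | Cholesky factor, $\chi^2$ moments | Not needed |
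| Rounding error of the posterior deviation | Gram matrix norms | Not needed |
| Bounds on $\operatorname{erf}^{-1}$ | Needed | Not needed |
| Separate decomposition for GP-TS | Needed | Not needed |
| Several base arms in one cell | Not treated | Treated |
| Lemmas used | 13 | 4 |

We retain the regret decomposition of Russo and Van Roy (2014), treating TS as in Takeno et al. (2024). We also retain the variance bound of Srinivas et al. (2012) and Nika et al. (2022), and the estimate of the expected Lipschitz constant of a sample path from Takeno et al. (2023). All are proved again below. Replacing a union bound by a sum over neighbouring pairs is the idea behind the inequalities of Hunter (1976) and Worsley (1982) and behind Rice's method (Azaïs and Wschebor, 2009).

This paper contributes the following.

- A history-dependent choice of grid points that removes the discretization error of the confidence bound.
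- A Gaussian contraction inequality that supplies the tail estimate and handles collisions.
- A single regret bound for the three algorithms, and a counterexample to the original UCB bounds on very coarse grids.

## 2 Setup and Algorithms

### 2.1 Problem formulation

Let $\mathcal A\subset\mathbb R^d$ and $f\sim\mathcal{GP}(\mu,k)$, with $\bar\sigma^2:=\sup_a k(a,a)\le1$. In round $t$ the agent is shown a finite set $\mathcal A_t\subseteq\mathcal A$ and a nonempty family $\mathcal S_t$ of subsets of $\mathcal A_t$, each of size at most $K$. Given the past, these are independent of $f$. The agent plays a super arm $\mathbf a_t\in\mathcal S_t$ and observes $f(a)$ plus independent $\mathcal N(0,\varsigma^2)$ noise for each $a\in\mathbf a_t$.

The history $H_t$ consists of everything seen before $\mathbf a_t$ is chosen, and $\mathbb E_t=\mathbb E[\,\cdot\mid H_t]$. Functions of base arms extend to super arms by $g(\mathbf a)=\sum_{a\in\mathbf a}g(a)$. Ties are broken by a fixed rule. With $\mathbf a_t^*=\arg\max_{\mathbf a\in\mathcal S_t}f(\mathbf a)$, the Bayesian regret is

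$$\mathrm{BR}(T)=\sum_{t\le T}\mathbb E[f(\mathbf a_t^*)-f(\mathbf a_t)].$$

Throughout, $Z$ is standard normal and $x_+=\max(x,0)$.

### 2.2 Bayesian framework

Let $\mathbf y$, $\boldsymbol\mu$ and $\mathbf K$ be the observed rewards, prior means and kernel matrix of the base arms played before round $t$. Let $\mathbf k(a)$ hold their covariances with $a$. Given $H_t$, $f$ is a GP with mean and covariance

$$
\begin{aligned}
\mu_{t-1}(a)&=\mu(a)+\mathbf k(a)^\top(\mathbf K+\varsigma^2I)^{-1}(\mathbf y-\boldsymbol\mu),\\
k_{t-1}(a,a')&=k(a,a')-\mathbf k(a)^\top(\mathbf K+\varsigma^2I)^{-1}\mathbf k(a').
\end{aligned}
$$

Put $\sigma_{t-1}^2(a)=k_{t-1}(a,a)\le\bar\sigma^2$ and

$$U_t(a)=\mu_{t-1}(a)+\sqrt{\beta_t}\,\sigma_{t-1}(a).$$

GP-UCB and GP-BayesUCB (GP-BUCB) maximize $U_t$ over $\mathcal S_t$. GP-TS maximizes a fresh posterior sample, and for it $U_t$ enters only the analysis.

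Let $N_t=|\mathcal A|$ in the finite case. In the infinite case let $N_t=\tau_t^d$, where the positive integer $\tau_t$ is the grid size per dimension. We use the parameters of Sandberg et al. (2025) and attach an exponent $p>1$ to each choice.

- For GP-UCB and GP-TS, $\beta_t=2\log(N_tt^2/\sqrt{2\pi})$ and $p=2$.
- For GP-BUCB, $\beta_t=2(\operatorname{erf}^{-1}(1-2\eta_t))^2$ and $p=\xi/\omega$, where $\eta_t=(2\pi)^{\omega/2}/(2N_t^\omega t^\xi)$ and $\xi>\omega>1$.

As in their analysis, $\beta_t$ is taken to be well defined, nonnegative and nondecreasing. For both choices, $q_t:=\mathbb P(Z>\sqrt{\beta_t})$ satisfies

$$N_tq_t\le\sqrt{\pi/2}\;t^{-p}.\tag{1}$$

For the first choice this is the standard bound $q_t\le\frac12e^{-\beta_t/2}$. For the second, $q_t=\min(\eta_t,1-\eta_t)$, so

$$2q_t\le\min(1,2\eta_t)\le(2\eta_t)^{1/\omega}=\sqrt{2\pi}/(N_tt^p).$$

### 2.3 Information gain

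The maximal information gain is $\gamma_n=\sup_x\frac12\log\det(I+\varsigma^{-2}\mathbf K_x)$. Here $x$ ranges over lists of at most $n$ base arms and $\mathbf K_x$ is the kernel matrix of $x$. Lists may contain repetitions, since an arm can be played in several rounds.

Let $\lambda_K^*$ be the supremum of the eigenvalues of all posterior covariance matrices of at most $K$ distinct base arms. Set

$$C_K=2(\lambda_K^*+\varsigma^2),\qquad B_T=\sqrt{C_KTK\beta_T\gamma_{TK}}.$$

## 3 Regret Analysis

For all three algorithms, the standard decomposition (Lemma 3) gives

$$\mathrm{BR}(T)\le B_T+\sum_{t\le T}\mathbb E[f(\mathbf a_t^*)-U_t(\mathbf a_t^*)].\tag{2}$$

It remains to control the overshoot $(f-U_t)_+$. We state the results here and prove them in Appendix A.

### 3.1 Finite case

The following inequality serves both cases.

**Lemma 1 (Overshoot is a contraction).** *Let $b\ge0$ and $q=\mathbb P(Z>b)$. For a Gaussian variable $X$, possibly constant, let $h(X)=(X-\mathbb EX-b\operatorname{sd}(X))_+$. If $X$ and $Y$ are jointly Gaussian, then*

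$$\mathbb E|h(X)-h(Y)|\le q\,\mathbb E|X-Y|.$$

*In particular, taking $Y=\mathbb EX$ gives $\mathbb Eh(X)\le\sqrt{2/\pi}\,q\operatorname{sd}(X)$.*

Summing the last inequality over the arms settles the finite case.

**Theorem 1 (Finite regret bounds).** *If $\mathcal A$ is finite, then GP-UCB and GP-TS satisfy $\mathrm{BR}(T)\le\pi^2/6+B_T$, and GP-BUCB satisfies $\mathrm{BR}(T)\le\xi/(\xi-\omega)+B_T$.*

This implies the finite theorem of Sandberg et al. (2025). Their bound for GP-TS is $\pi^2/3+2B_T$, and for GP-BUCB they multiply $\xi/(\xi-\omega)$ by

$$C_\omega=\Big(\sqrt\pi\,\omega\big/\sqrt{2e(\omega-1)}\Big)^{1/\omega}.$$

Since $\omega\ge2\sqrt{\omega-1}$, we have $C_\omega^\omega\ge\sqrt{2\pi/e}>1$.

### 3.2 Infinite case

**Assumption 1 (Regularity).** The infinite set $\mathcal A\subset[0,C_1]^d$ is compact and convex, and $\mu$ and $k$ are continuous. The sample paths are differentiable and, for some $C_2,C_3>0$,

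$$\mathbb P\Big(\sup_{a\in\mathcal A}|\partial_if(a)|>l\Big)\le C_2e^{-l^2/C_3^2}\qquad(i\le d,\ l>0).$$

**Assumption 2 (Discretization size).** $\tau_t\ge t^2KdC_1C_3\big(\sqrt{\log(C_2d)}+\sqrt\pi/2\big)$.

Sandberg et al. (2025) assume in addition that $\mu$ and $k$ are $L$-Lipschitz and that

$$\tau_t\ge2t^2KLdC_1\Big(1+\frac{tK}{\varsigma}\Big),\qquad
\frac{\tau_t}{\beta_t}\ge8t^4K^2LdC_1,\qquad
\frac{\tau_t^2}{\beta_t}\ge\frac{8t^5K^3L^2d^2C_1^2}{\varsigma^2}.\tag{3}$$

These conditions control the increase of $U_t$ under rounding. We instead round each arm to the minimizer of $U_t$ on its cell, so that $U_t$ cannot increase. The minimizer is fixed once $H_t$ is known, so $f$ is still conditionally Gaussian there. This leads to the next lemma.

**Lemma 2 (Uniform overshoot).** *Under Assumptions 1 and 2,*

$$\mathbb E\max_{a\in\mathcal A}\big(f(a)-U_t(a)\big)_+\le\sqrt{2/\pi}\,\bar\sigma q_t+\frac{1+N_tq_t}{Kt^2}.$$

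Multiplying by $K$ and substituting in (2) gives the main theorem.

**Theorem 2 (Infinite regret bounds).** *Under Assumptions 1 and 2, all three algorithms satisfy*

$$\mathrm{BR}(T)\le B_T+\frac{\pi^2}{3}+\sum_{t\le T}\frac{K\bar\sigma}{\tau_t^d\,t^p}.\tag{4}$$

*In particular:*

*(i) If $\tau_t^d\ge K$ for all $t$, GP-UCB satisfies $\mathrm{BR}(T)\le\pi^2/2+B_T$.*

*(ii) If $\tau_t^d\ge K$ for all $t$, GP-BUCB satisfies $\mathrm{BR}(T)\le\pi^2/3+B_T+\xi/(\xi-\omega)$.*

*(iii) GP-TS always satisfies $\mathrm{BR}(T)\le\pi^2/3+2B_T$. If $\tau_t^d\ge K$ for all $t$, it also satisfies the bound in (i).*

The published bounds are, respectively,

$$\frac{\pi^2}{2}+B_T,\qquad\frac{\pi^2}{3}+B_T+C_\omega\frac{\xi}{\xi-\omega},\qquad\frac{2\pi^2}{3}+2B_T.$$

The condition $\tau_t^d\ge K$ is absent from the published statement. It follows from the first inequality in (3) whenever $2LdC_1\ge1$, for instance when the constants $L$ and $C_1$ are taken to be at least one. In general it cannot be omitted.

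**Proposition 1.** *For each of GP-UCB and GP-BUCB, there are instances with $L$-Lipschitz $\mu$ and $k$ that satisfy Assumptions 1 and 2 and conditions (3), and on which $\mathrm{BR}(1)-B_1$ is arbitrarily large.*

Thus the first two published bounds are false without some further condition. Inequality (4) is a corrected form that holds for every grid allowed by the original theorem.

## 4 Conclusion

Choosing the grid points after seeing the history removes the need to quantify the smoothness of the posterior. Together with one Gaussian inequality, this gives the regret bounds for GP-UCB, GP-BUCB and GP-TS at once, and it accounts for base arms that share a cell.

## A Proofs

### A.1 Finite case

We begin with the decomposition, which holds for finite and infinite $\mathcal A$ alike.

**Lemma 3.** *GP-UCB, GP-BUCB and GP-TS satisfy (2).*

*Proof.* We have $\mathbb E_tU_t(\mathbf a_t^*)\le\mathbb E_tU_t(\mathbf a_t)$. For the UCB methods this holds because $\mathbf a_t$ maximizes $U_t$. For GP-TS it holds because $\mathbf a_t$ and $\mathbf a_t^*$ have the same law given $H_t$.

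In every case $\mathbf a_t$ is independent of $f$ given $H_t$, so $\mathbb E_tf(\mathbf a_t)=\mathbb E_t\mu_{t-1}(\mathbf a_t)$. Hence

$$\mathbb E_t[f(\mathbf a_t^*)-f(\mathbf a_t)]\le\mathbb E_t[f(\mathbf a_t^*)-U_t(\mathbf a_t^*)]+\sqrt{\beta_t}\,\mathbb E_t\sigma_{t-1}(\mathbf a_t).$$

On every trajectory, Cauchy–Schwarz and Lemma 4 give

$$\sum_{t\le T}\sum_{a\in\mathbf a_t}\sqrt{\beta_t}\,\sigma_{t-1}(a)\le\Big(TK\beta_T\sum_{t\le T}\sum_{a\in\mathbf a_t}\sigma_{t-1}^2(a)\Big)^{1/2}\le B_T.$$

Summing over $t$ and taking expectations proves (2). ∎

*Proof of Lemma 1.* For a centered Gaussian $G$, the function $F_G(v)=\mathbb E|v+G|$ is even and convex, hence nondecreasing in $|v|$. Centering $X$ and $Y$ therefore does not increase $\mathbb E|X-Y|$, and it leaves $h(X)$ and $h(Y)$ unchanged. So assume that both are centered and that $D=X-Y$ is not almost surely zero.

For $u\in[0,1]$ put $X_u=Y+uD$. The function $s_u=\operatorname{sd}(X_u)$ is Lipschitz and vanishes for at most one $u$. Fix any other $u$ and write

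$$Z=X_u/s_u,\qquad D=\alpha Z+G,$$

where $\alpha=\operatorname{Cov}(D,Z)=ds_u/du$ and $G$ is a centered Gaussian independent of $Z$. Almost surely,

$$\frac{d}{du}h(X_u)=(D-b\alpha)\mathbf 1\{Z>b\}=\big(\alpha(Z-b)+G\big)\mathbf 1\{Z>b\}.$$

Given $Z>b$, the density of $Z-b$ at $v>0$ is proportional to $e^{-bv}$ times the density of $|Z|$. As $e^{-bv}$ is nonincreasing, this conditional law is stochastically smaller than that of $|Z|$. Therefore

$$\mathbb E\Big|\frac{d}{du}h(X_u)\Big|=q\,\mathbb E\big[F_G(\alpha(Z-b))\mid Z>b\big]\le q\,\mathbb EF_G(\alpha|Z|)=q\,\mathbb E|D|.$$

Since $u\mapsto h(X_u)$ is Lipschitz, integrating over $[0,1]$ and applying Fubini's theorem proves the lemma. ∎

*Proof of Theorem 1.* For each $t$,

$$
\begin{aligned}
\mathbb E_t[f(\mathbf a_t^*)-U_t(\mathbf a_t^*)]
&\le\sum_{a\in\mathcal A}\mathbb E_t\big(f(a)-U_t(a)\big)_+\\
&\le\sqrt{2/\pi}\,N_tq_t&&\text{(Lemma 1, given }H_t)\\
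&\le t^{-p}.&&\text{(by (1))}
\end{aligned}
$$

Substitute in (2), and use $\sum_tt^{-2}\le\pi^2/6$ or $\sum_tt^{-p}\le p/(p-1)=\xi/(\xi-\omega)$. ∎

### A.2 Infinite case

*Proof of Lemma 2.* Write $N=N_t$.

*Cells.* Divide $[0,C_1]^d$ into $N$ closed cubes of side $C_1/\tau_t$. List them so that consecutive cubes touch: go layer by layer, reversing the order in every other layer. Let $Q_1,\dots,Q_N$ be their images under the Euclidean projection onto $\mathcal A$. These nonempty compact sets cover $\mathcal A$, and consecutive ones intersect. The projection is nonexpansive, so each $Q_j$ has Euclidean diameter at most $\sqrt d\,C_1/\tau_t$, and hence $\ell_1$-diameter at most $dC_1/\tau_t$.

Let $\Lambda=\max_i\sup_a|\partial_if(a)|$. As $\mathcal A$ is convex, $f$ varies by at most $W=\Lambda dC_1/\tau_t$ on each cell. With $r=\sqrt{\log(C_2d)}$ and $v>0$, Assumption 1 gives

$$\mathbb P\big(\Lambda>C_3(r+v)\big)\le dC_2e^{-(r+v)^2}\le e^{-v^2}.$$

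Thus $\mathbb E\Lambda\le C_3(r+\sqrt\pi/2)$, and Assumption 2 gives $\mathbb EW\le1/(Kt^2)$.

*Representatives.* Fix the history $H_t$. Let $z_j$ minimize the continuous function $U_t$ on $Q_j$, and put $h_j=(f(z_j)-U_t(z_j))_+$. Every $a\in Q_j$ has $f(a)\le f(z_j)+W$ and $U_t(a)\ge U_t(z_j)$. Hence

$$\max_{a\in\mathcal A}\big(f(a)-U_t(a)\big)_+\le W+\max_jh_j.\tag{5}$$

*The maximum.* Telescoping from both ends of the list to its largest term gives

$$2\max_jh_j\le h_1+h_N+\sum_{j<N}|h_{j+1}-h_j|.\tag{6}$$

Consecutive cells intersect, so $|f(z_{j+1})-f(z_j)|\le2W$. Lemma 1, applied to the posterior with $b=\sqrt{\beta_t}$, yields

$$\mathbb E_th_j\le\sqrt{2/\pi}\,\bar\sigma q_t,\qquad\mathbb E_t|h_{j+1}-h_j|\le2q_t\,\mathbb E_tW.$$

Combining these with (5) and (6),

$$\mathbb E_t\max_{a\in\mathcal A}\big(f(a)-U_t(a)\big)_+\le\sqrt{2/\pi}\,\bar\sigma q_t+(1+Nq_t)\,\mathbb E_tW.$$

The points $z_j$ no longer appear, so they need not be chosen measurably in $H_t$. Taking expectations completes the proof. ∎

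*Proof of Theorem 2.* For each $t$,

$$
\begin{aligned}
\mathbb E[f(\mathbf a_t^*)-U_t(\mathbf a_t^*)]
&\le\sqrt{2/\pi}\,K\bar\sigma q_t+\frac{1+N_tq_t}{t^2}&&\text{(Lemma 2 and }|\mathbf a_t^*|\le K)\\
&\le\frac{K\bar\sigma}{N_tt^p}+\frac1{t^2}+\frac{\sqrt{\pi/2}}{t^3}.&&\text{(by (1) and }p>1)
\end{aligned}
$$

Since $\sqrt{\pi/2}\sum_tt^{-3}<1.26\cdot1.21<\pi^2/6$, substituting in (2) proves (4).

If $N_t\ge K$ for all $t$, the sum in (4) is at most $\sum_tt^{-p}$. This gives (i), (ii) and the second claim of (iii).

For the first claim of (iii), we show that the sum in (4) is at most $B_T$. Apply Lemma 4 with $\mathbf a_1$ consisting of $K$ distinct arms that tend to a maximizer of $k(a,a)$. Such arms exist because $\mathcal A$ is infinite and convex. We obtain $K\bar\sigma^2\le C_K\gamma_{TK}$, and so

$$B_T\ge K\bar\sigma\sqrt{T\beta_T}.$$

Next, $\beta_1\ge0$ forces the integer $N_1$ to be at least $3$, so $\beta_T\ge\log(9/(2\pi))>1/5$. By Cauchy–Schwarz,

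$$\Big(\sum_{t\le T}\frac1{N_tt^2}\Big)^2\le T\Big(\frac19+\sum_{t\ge2}t^{-4}\Big)<\frac T5<T\beta_T.$$

The last two displays give the claim. ∎

*Proof of Proposition 1.* Take $T=d=1$ and $\tau_1=3$. For either algorithm, $b=\sqrt{\beta_1}$ is positive and independent of $K$. Since $\mathbb E(b-Z)_+>b$, we can fix $m<b$ with $c:=\mathbb E(m-Z)_+>b$.

Let $\mathcal A=[0,C_1]$, $\mu\equiv-m$, $k\equiv1$ and $\varsigma=K$, so that $f$ is the constant function $Z-m$. The regularity assumptions hold with $L=C_2=C_3=1$. For any given $K$, Assumption 2 and conditions (3) hold once $C_1$ is small enough.

Let $\mathcal S_1$ consist of a singleton and a set of $K$ arms. As $U_1\equiv b-m>0$, the algorithm plays the larger set, and

$$\mathrm{BR}(1)=(K-1)\,\mathbb E(m-Z)_+=(K-1)c.$$

On the other hand, $\lambda_K^*=K$ and $\gamma_K=\frac12\log(1+1/K)\le1/(2K)$. Hence $C_K\gamma_K\le K+1$ and $B_1\le(K+1)b$. Since $c>b$, the difference $\mathrm{BR}(1)-B_1$ tends to infinity with $K$. ∎

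For GP-UCB, $b\approx0.599$, and $m=1/2$ gives $c\approx0.698$. With $K=100$ the regret exceeds $68$, whereas $\pi^2/2+B_1<66$.

### A.3 Additional lemma

**Lemma 4 (Srinivas et al., 2012; Nika et al., 2022).** *For any sets $\mathbf a_1,\dots,\mathbf a_T\subset\mathcal A$ of size at most $K$, observed in this order,*

$$\sum_{t\le T}\sum_{a\in\mathbf a_t}\sigma_{t-1}^2(a)\le C_K\gamma_{TK}.$$

*Proof.* Let $\Sigma_t=(k_{t-1}(a,a'))_{a,a'\in\mathbf a_t}$. Since $\log(1+y)\ge y/(1+y)$ for $y\ge0$, each eigenvalue $\lambda$ of $\Sigma_t$ satisfies $\lambda\le(\lambda_K^*+\varsigma^2)\log(1+\varsigma^{-2}\lambda)$. Therefore

$$\sum_{t\le T}\operatorname{Tr}\Sigma_t\le\frac{C_K}{2}\sum_{t\le T}\log\det(I+\varsigma^{-2}\Sigma_t).$$

Let $x$ list all the observed base arms. By the formula for $k_{t-1}$, the matrices $I+\varsigma^{-2}\Sigma_t$ are the successive Schur complements of $I+\varsigma^{-2}\mathbf K_x$. The sum on the right is therefore $\log\det(I+\varsigma^{-2}\mathbf K_x)\le2\gamma_{TK}$. ∎
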